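# A Dimension-Free Characterization of Importance Sampling by Changes of Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian pricing models, importance sampling usually relies on a change of drift or on a mixture of such changes. This article determines how well these proposals can imitate the optimal one, for each individual payout and in every dimension. Let $X$ be drawn from the optimal proposal and let $G$ be an independent standard Gaussian vector. We prove that the least possible sum of the entropy of the drifts and the remaining relative entropy equals, up to a universal factor, the mutual information between $X+G$ and $X-G$. No smoothness, convexity or low-dimensional structure is assumed. A nonparametric mixture centered at smoothed logarithmic gradients of the payout attains the corresponding order of the logarithmic sample size. The result also yields the dimension-free stability of the logarithmic Sobolev inequality with respect to Gaussian mixtures, a problem posed by Eldan, Lehec, and Shenfeld, and its analogues for the Talagrand and Shannon–Stam inequalities.

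## 1. INTRODUCTION

The price of a path-dependent or multi-asset derivative is often a Gaussian integral of high dimension. Monte Carlo (MC) simulation copes with the dimension, but its error can be very large when the value of the contract comes from unusual paths. Importance sampling (IS) addresses this by simulating from a proposal distribution and reweighting. For a non-negative payout there is a proposal with zero variance, and the quality of an IS method depends on how closely it imitates this distribution.

The standard device is the change of drift (Glasserman, Heidelberger, and Shahabuddin 1999; Capriotti 2008). If several regions contribute to the price, several drifts are mixed (Sadowsky and Bucklew 1990; Avramidis 2002). Nonparametric IS (Zhang 1996) is more flexible, but it suffers from the curse of dimensionality. Neddermeyer (2008) argued that parametric classes may fit complex payouts poorly. He applied nonparametric IS to a few coordinates, selected through the effective dimension (ED). Gradient-based error bounds for subspace approximations were later given by Zahm et al. (2022).

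This leaves a basic question. For which payouts is a mixture of drifts good enough, and how large must it be? The ED cannot decide this, because a small mixture may involve many directions.

This article gives an answer that is sharp up to a universal factor in the exponent. The deciding quantity is
$$D=\operatorname{MI}(X+G;\,X-G),$$
where $X$ follows the optimal proposal, $G$ is an independent standard Gaussian vector, and MI denotes mutual information. For every drift mixture, the number of components times the relative second moment is at least $e^D$. Conversely, $e^{O(D+1)}$ components and samples suffice for any fixed relative accuracy.

The converse is a structure theorem for probability measures, and its closest predecessors come from Gaussian analysis. Eldan (2018) and Eldan and Ledoux (2019) studied measures whose logarithmic gradients form a set of small Gaussian width. Eldan, Lehec, and Shenfeld (2020) showed that a small logarithmic Sobolev deficit forces a measure to be near a Gaussian mixture. Their bound deteriorates with the dimension, and they asked for a dimension-free one. Such a bound follows from our theorem, because $D$ never exceeds the deficit.

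Section 2 fixes the setting, and Section 3 states the main results. Section 4 compares $D$ with the ED and with gradient complexity. Section 5 treats the Gaussian inequalities. Examples and conclusions follow in Sections 6 and 7. The proofs are in the appendices.

## 2. DERIVATIVE PRICING AND DRIFT MIXTURES

Write $\gamma_\theta=\mathcal N(\theta,\mathbf I_d)$ and $\gamma=\gamma_0$. A distribution and its Lebesgue density share one symbol. Relative entropy is denoted by $H(\cdot|\cdot)$, discrete Shannon entropy by $\operatorname{Ent}$, and differential entropy by $h$. The letter $C$ stands for universal constants. Vectors named $G$ or $G'$ are standard Gaussian and independent of everything introduced before them.

After time discretization, a discounted payout is a function $\varphi\ge0$ of $d$ Gaussian innovations. Its price and its optimal proposal are
$$I_\varphi=\int\varphi\,d\gamma\in(0,\infty),\qquad \nu=\varphi\gamma/I_\varphi .$$
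Throughout, $X\sim\nu$ and $H(\nu|\gamma)<\infty$. This holds whenever crude MC has finite variance, and it implies $\mathbf E|X|^2<\infty$. Every probability measure of finite relative entropy arises in this way.

For a proposal $Q$ and independent samples $x^i\sim Q$, the IS estimator and its relative variance per sample are
$$\hat I=\frac1N\sum_{i=1}^N\frac{\varphi(x^i)\gamma(x^i)}{Q(x^i)},\qquad V(Q)=\int\frac{\nu^2}{Q}-1 .$$
Jensen's inequality gives $H(\nu|Q)\le\log(1+V(Q))$. A *drift mixture* is a proposal of the form $\mu*\gamma=\int\gamma_\theta\,\mu(d\theta)$.

**Definition 1.** A *drift variable* is a random vector $\Theta\in\mathbb R^d$ defined jointly with $X$. If $\nu_\Theta$ denotes the conditional law of $X$ given $\Theta$, the *misfit* of $\Theta$ is
$$R(\Theta)=\mathbf E\,H(\nu_\Theta|\gamma_\Theta).$$

The misfit vanishes exactly when $X-\Theta$ is standard Gaussian and independent of $\Theta$. Let $\mu$ be the law of $\Theta$ and let $W_2$ be the quadratic Wasserstein distance. Convexity and the inequality $W_2^2(\sigma,\gamma_\theta)\le2H(\sigma|\gamma_\theta)$ of Talagrand (1996) give
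$$H(\nu|\mu*\gamma)\le R(\Theta),\qquad W_2^2(\nu,\mu*\gamma)\le2R(\Theta).\tag{1}$$

Two costs compete. The entropy of $\Theta$ measures the number of drifts in use. The misfit controls the relative entropy, which governs the sample size of IS (Chatterjee and Diaconis 2018).

## 3. NONPARAMETRIC DRIFT MIXTURES

**Definition 2.** The *drift complexity* of the payout is $D=D(\nu)=\operatorname{MI}(X+G;X-G)$.

Let $\nu^{(s)}$ be the law of $\sqrt sX+\sqrt{1-s}\,G$. The pair $(X+G,X-G)/\sqrt2$ is an orthogonal image of $(X,G)$, and both of its marginals equal $\nu^{(1/2)}$. Hence
$$D=H(\nu|\gamma)-2H(\nu^{(1/2)}|\gamma)=2h\Big(\frac{X+G}{\sqrt2}\Big)-h(X)-h(G).\tag{2}$$

We use two rules that turn a draw from $\nu$ into a drift. The *smoothed rule* is defined for every payout:
$$\theta^{\rm sm}=(\nabla\log\bar\varphi)\Big(\frac{X+G}2\Big),\qquad\bar\varphi(y)=\mathbf E\,\varphi\big(y+G'/\sqrt2\big).$$
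If $\sqrt\varphi$ lies in the Sobolev space $W^{1,2}(\gamma)$, the *pathwise rule* and the logarithmic Sobolev deficit are
$$\theta^{\rm pw}=\nabla\log\varphi(X),\qquad\delta=\tfrac12\mathbf E|\nabla\log\varphi(X)|^2-H(\nu|\gamma).$$

**Theorem 1.** *The following statements hold in every dimension.*

*(i) Every drift variable satisfies $\operatorname{MI}(X;\Theta)+R(\Theta)\ge D$.*

*(ii) There is a drift variable with countably many values such that $\operatorname{Ent}(\Theta)+R(\Theta)\le10^4D$. Consequently,*
$$D\ \le\ \inf_{\Theta\ \rm discrete}\{\operatorname{Ent}(\Theta)+R(\Theta)\}\ \le\ 10^4D .$$

*(iii) There is a drift variable with the law of $\theta^{\rm sm}$ such that $\operatorname{MI}(X;\Theta)\le5D$ and $R(\Theta)\le135D$.*

*(iv) If $\sqrt\varphi\in W^{1,2}(\gamma)$, then $D\le\delta$, and there is a drift variable with the law of $\theta^{\rm pw}$ such that $\operatorname{MI}(X;\Theta)\le5D$ and $R(\Theta)\le56\delta$.*

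*Proof.* See Appendix A.

The bounds contain no additive constant, so they are informative for small and large $D$ alike. The numerical factors have not been optimized. By a linear change of variables, the theorem also covers mixtures with any fixed positive definite covariance matrix.

The key step is to observe a smoothed logarithmic gradient through Gaussian noise and to apply the logarithmic Sobolev inequality to each posterior. This shows that the observation carries at most $5D$ units of information. A Gaussian observation with little information also has a small estimation error, so one bound controls both costs. Decompositions by Gaussian observations are due to Eldan (2020) and El Alaoui and Montanari (2022), who observe the sample itself. Decomposing a measure according to its gradient appears in Austin (2019).

Parts (iii) and (iv) suggest a kernel estimate of the optimal proposal. Its bandwidth is one, and its kernels are centered at the drifts of the pilot samples.

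---

**Algorithm – Nonparametric Drift Mixture**

*Stage 1: Estimation of the proposal*

- For $j=1,\dots,M$, independently draw a pilot sample from $\nu$ and compute its drift $\theta^j$ by the chosen rule.
- Set $\hat Q=M^{-1}\sum_j\gamma_{\theta^j}$.

*Stage 2: Importance sampling*

- Draw $N$ independent samples from $\hat Q$ and return $\hat I$.

---

**Theorem 2.** *Let $0<\epsilon\le1/2$.*

*(i) Put $\Delta=D$ for the smoothed rule and $\Delta=\delta$ for the pathwise rule. If $M,N\ge\exp\{2700(\Delta+1)/\epsilon\}$, the algorithm satisfies $\mathbf E|\hat I-I_\varphi|\le\epsilon I_\varphi$.*

*(ii) Every mixture $Q$ of $M$ drifts satisfies $M(1+V(Q))\ge e^D$.*

*(iii) Suppose that a mixture of $M$ drifts achieves $\mathbf E|\hat I-I_\varphi|\le\epsilon I_\varphi$ with $N$ samples. Then there is a set $A$ with $\nu(A)\ge1-\epsilon$ and $4MN\ge\exp D(\nu(\cdot|A))$.*

*Proof.* See Appendix B.

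To compare (i) and (iii), let $L_\epsilon$ be the least value of $\log(MN)$ with which a drift mixture achieves mean relative error $\epsilon$. Let $D_\epsilon$ be the infimum of $D(\nu(\cdot|A))$ over sets with $\nu(A)\ge1-\epsilon$. Part (i) applies to $\varphi\mathbf 1_A$, and the remainder $\varphi\mathbf 1_{A^c}$ adds at most $2\epsilon I_\varphi$ to the mean error. Therefore
$$L_\epsilon\ge D_\epsilon-\log4,\qquad L_{3\epsilon}\le C(D_\epsilon+1)/\epsilon .$$

Theorem 2 counts components and samples. It does not count the work of drawing pilot samples from $\nu$ or of evaluating $\bar\varphi$, and these tasks can be hard. Also, the upper bound concerns the mean absolute error. No variance bound in terms of $D$ is possible, since $V(Q)=\infty$ for every drift mixture when the density $\nu$ is not square integrable.

## 4. EFFECTIVE DIMENSION

The drift complexity behaves like a dimension. It is additive over independent blocks of $X$ and invariant under translations. It is also invariant under orthogonal maps, so it is the same for the random walk, Brownian bridge and principal component constructions. By Theorem 1, it vanishes exactly when one drift gives zero variance.

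Let $u$ be a subspace of dimension $k\ge1$, and let $\nu_u$ be the marginal of $\nu$ on $u$. Partial IS aims at the proposal $\nu_u\otimes\gamma_{u^\perp}$, where $\gamma_{u^\perp}$ is the standard Gaussian law on $u^\perp$. Denote its relative variance by $V_u$. Up to normalization, this is the leading term in Theorem 1 of Neddermeyer (2008).

**Proposition 1.** *We have*
$$D(\nu_u)\le D(\nu)\le D(\nu_u)+\log(1+V_u).$$
*If $\nu_u$ has total variance at most $k\sigma^2$ and density at most $\lambda^k$, then $D(\nu_u)\le k\log\{3\lambda(1+\sigma^2)\}$.*

*Proof.* See Appendix C.

Thus a payout for which partial IS succeeds with a well-behaved low-dimensional marginal has small drift complexity. The next bound requires no subspace. For a compact convex set $K$, let $n(K,r)$ be the least number of Euclidean balls of radius $r$ that cover it, and put
$$\Psi(K)=\inf_{r>0}\{r^2+\log n(K,r)\}.$$

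**Theorem 3.** *If $\log\varphi$ is Lipschitz and $\nabla\log\varphi\in K$ almost everywhere, then $D\le C\Psi(K)$. For every $K$, some such payout has $D\ge\Psi(K)/64-3$.*

*Proof.* See Appendix C.

The functional $\Psi$ also describes the minimax redundancy of the Gaussian location model (Mourtada 2023). Let $w(K)=\mathbf E\sup_{\theta\in K}\langle\theta,G\rangle$ be the Gaussian width. Sudakov's inequality $\log n(K,r)\le Cw(K)^2/r^2$ gives $\Psi(K)\le Cw(K)$. The gap can be large: the unit ball has $\Psi\le1$ and width of order $\sqrt d$.

Together with Theorem 1 and (1), Theorem 3 provides a mixture with $W_2^2(\nu,\mu*\gamma)\le C\Psi(K)$. This contains the dimension-free bound anticipated by Eldan and Ledoux (2019, after Corollary 2). It replaces their width by $\Psi$ and removes their Laplacian term.

## 5. GAUSSIAN INEQUALITIES

Besides $\delta$, consider the deficits in Talagrand's inequality and in the Shannon–Stam inequality with one standard Gaussian summand:
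$$\delta_{\rm T}=H(\nu|\gamma)-\tfrac12W_2^2(\nu,\gamma),\qquad\delta_{\rm S}=h\Big(\frac{X+G}{\sqrt2}\Big)-\frac{h(X)+h(G)}2 .$$

**Theorem 4.** *Let $\nu$ be a probability measure on $\mathbb R^d$ with $H(\nu|\gamma)<\infty$. Let $\Delta$ be $\delta_{\rm S}$, $\delta_{\rm T}$, or, when it is defined, $\delta$. There is a discrete probability measure $\mu$ with*
$$\operatorname{Ent}(\mu)+H(\nu|\mu*\gamma)+W_2^2(\nu,\mu*\gamma)\le C\Delta .\tag{3}$$
*Moreover, some $\theta\in\mathbb R^d$ satisfies*
$$\int\sqrt{\nu\,\gamma_\theta}\ \ge\ e^{-C\Delta}.\tag{4}$$

*Proof.* See Appendix D.

Eldan, Lehec, and Shenfeld (2020) obtained a mixture with $W_2^2(\nu,\mu*\gamma)\le Cd^{1/3}\delta^{2/3}$. They also showed that a small deficit does not force $W_2$-closeness to a single Gaussian. Inequality (3) answers their question about a dimension-free bound. It also controls the relative entropy and the entropy of the mixing measure.

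For $\Delta=\delta$, inequality (4) recovers, for non-negative functions, the dimension-free $L^2$ stability theorem of Dolbeault et al. (2025). It remains informative when the deficit is large. The Shannon–Stam stability estimates of Courtade, Fathi, and Pananjady (2018) and Eldan and Mikulincer (2020) focus on log-concave vectors. When one summand is Gaussian, Theorem 1 determines the order of that deficit without a shape assumption on the other.

## 6. EXAMPLES

The following payouts are considered in the Black–Scholes model.

**Example 1. Digital Option.** Let $\varphi=\mathbf 1\{x_1>a\}$ with $a\ge1$. By additivity, take $d=1$. The density of $X$ is at most $a+1$, and $\mathbf E(X-a)\le1/a$. Hence $-\log(a+1)\le h(X)\le1-\log a$. Since $\operatorname{Var}X\le1$, the entropy $h(X+G)$ is bounded above and below. Formula (2) gives $D=\log a+O(1)$. For comparison, the logarithm of the relative second moment of crude MC is asymptotic to $a^2/2$.

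**Example 2. Multi-Asset Max Option.** Let $\varphi=\max_{i\le s}\varphi_i$, where $\varphi_i$ is a call on asset $i$ with optimal proposal $\nu_i$. Neddermeyer (2008) found an ED of $s$ for $s=2,3,4$. Suppose that each single call has a drift $\theta_i$ with relative variance at most $V_1$. Since $\nu\le\max_i\nu_i$, the uniform mixture of these drifts has $1+V\le s^2(1+V_1)$. Theorem 2(ii) gives $D\le3\log s+\log(1+V_1)$ for every correlation matrix. Theorem 2(i) therefore applies with sample sizes polynomial in $s(1+V_1)$ at fixed accuracy, without knowledge of the $\theta_i$.

**Example 3. Compound Ratchet.** Let $\varphi$ be proportional to $\prod_{i=1}^d\max\{1,S(t_i)/S(t_{i-1})\}$, with periods of fixed length. Then $\nu$ is a product measure, and $D=dD_1$ with $D_1>0$. Every drift mixture has $M(1+V)\ge e^{dD_1}$, although a product of one-dimensional proposals has zero variance. Here, leaving the class of drift mixtures brings an exponential gain.

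## 7. CONCLUSION

The cost of representing an optimal proposal by changes of drift was characterized by the mutual information between $X+G$ and $X-G$. The characterization holds for each payout separately, and its constants do not depend on the dimension. A kernel estimate centered at smoothed logarithmic gradients attains the corresponding exponent without selecting a subspace. The same argument gives dimension-free stability for three classical Gaussian inequalities. The best constants, and conditions under which the pilot stage can be implemented efficiently, remain to be determined.

## APPENDIX A: PROOF OF THEOREM 1

**Prerequisites.** We use the following known results.

*(P1) Logarithmic Sobolev inequality* (Gross 1975). If $\sigma$ has a smooth positive density $\rho$ with respect to $\gamma$, then $H(\sigma|\gamma)\le\frac12\int|\nabla\log\rho|^2d\sigma$. We also use the Gaussian Poincaré inequality $\operatorname{Var}_\gamma(\psi)\le\int|\nabla\psi|^2d\gamma$.

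*(P2) Information and estimation* (Guo, Shamai, and Verdú 2005). Let $U$ be square integrable and $J=U+G$. Then $2\operatorname{MI}(U;J)$ is the integral over $s\in[0,1]$ of the minimal mean square error of estimating $U$ from $\sqrt sU+G$. This error is nonincreasing in $s$, so
$$\mathbf E|U-\mathbf E[U|J]|^2\le2\operatorname{MI}(U;J).$$

*(P3) The Föllmer process* (Föllmer 1985; Lehec 2013; Eldan, Lehec, and Shenfeld 2020). Let $\beta$ be a standard Brownian bridge on $[0,1]$, independent of $X$, and put $X_s=sX+\beta_s$. Let $f=\varphi/I_\varphi$. For $0<s<1$, the function $f_s(x)=\mathbf Ef(x+\sqrt{1-s}\,G)$ is smooth and positive. It is the density of $X_s$ with respect to $\mathcal N(0,s\mathbf I_d)$. Put
$$b_s=\nabla\log f_s(X_s)=\frac{\mathbf E[X|X_s]-X_s}{1-s},\qquad\Gamma_s=\nabla^2\log f_s(X_s).$$
Then $B_s=X_s-\int_0^sb_r\,dr$ is a Brownian motion. The process $(b_s)_{s<1}$ is a square integrable martingale with mean $\mathbf EX$ and $db_s=\Gamma_s\,dB_s$. Moreover,
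$$H(\nu^{(t)}|\gamma)=\frac12\int_0^t\mathbf E|b_s|^2ds,\qquad0<t\le1.\tag{5}$$

Let $g(s)=\mathbf E\operatorname{tr}\Gamma_s^2$, so that $\mathbf E|b_t-b_s|^2=\int_s^tg$ for $s<t$. For a process $Z$, write
$$\|Z\|^2=\frac12\int_0^1\mathbf E|Z_s|^2ds .$$
A random vector is regarded as a constant process. Fubini's theorem gives
$$\|b-b_t\|^2=\frac12\int_0^tsg(s)\,ds+\frac12\int_t^1(1-s)g(s)\,ds .\tag{6}$$
By (2) and (5), $D=\frac12\int_{1/2}^1\mathbf E|b_s|^2ds-\frac12\int_0^{1/2}\mathbf E|b_s|^2ds$. The martingale property turns this into
$$D=\|b-b_{1/2}\|^2=\frac12\int_0^1\min(s,1-s)\,g(s)\,ds .\tag{7}$$

**Lemma 1.** *Let $\Theta$ be a square integrable drift variable with $\operatorname{MI}(X;\Theta)<\infty$. Let $b'$ be the drift in (P3), built from $X$ and a bridge independent of $(X,\Theta)$. Then*
$$\sqrt{R(\Theta)}\le\sqrt{\operatorname{MI}(X;\Theta)}+\|b'-\Theta\| .$$

*Proof.* We have $\mathbf EH(\nu_\Theta|\gamma)=H(\nu|\gamma)+\operatorname{MI}(X;\Theta)<\infty$. Hence (P3) applies conditionally on $\Theta$ to the process $X'_s$ built from the new bridge. Its conditional drift is $v_s=(\mathbf E[X|X'_s,\Theta]-X'_s)/(1-s)$.

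Since $\mathbf E[v_s|X'_s]=b'_s$, formula (5) gives
$$\operatorname{MI}(X;\Theta)=\|v\|^2-\|b'\|^2=\|v-b'\|^2 .$$
Since $\mathbf E[v_s|\Theta]=\mathbf E[X|\Theta]$, it also gives
$$R(\Theta)=\|v\|^2-\mathbf E\langle\Theta,X\rangle+\tfrac12\mathbf E|\Theta|^2=\|v-\Theta\|^2 .$$
The triangle inequality finishes the proof. ∎

By (7), there is a time $t\in[1/4,1/2]$ with $tg(t)\le8D$. Fix it, and set
$$U=b_t,\qquad J=U+G'.$$

**Lemma 2.** *We have $\operatorname{MI}(X_t;J)\le5D$ and $\mathbf E|U-\mathbf E[U|J]|^2\le10D$.*

*Proof.* Put $Y=X_t/\sqrt t$, which has law $\nu^{(t)}$. Given $J=j$, its density with respect to $\gamma$ is proportional to
$$f_t(\sqrt t\,y)\exp\Big\{-\tfrac12\big|j-(\nabla\log f_t)(\sqrt t\,y)\big|^2\Big\}.$$
The logarithmic gradient of this function in $y$, evaluated at $(Y,J)$, is $\sqrt t\,(b_t+\Gamma_tG')$. Apply (P1) for each $j$ and average. Since $G'$ is independent of $X_t$, we obtain
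$$H(\nu^{(t)}|\gamma)+\operatorname{MI}(Y;J)\le\frac t2\mathbf E|b_t+\Gamma_tG'|^2=\frac t2\mathbf E|b_t|^2+\frac t2g(t).$$
Subtracting (5) yields
$$\operatorname{MI}(Y;J)\le\frac12\int_0^tsg(s)\,ds+\frac t2g(t)\le5D .$$
The second assertion follows from (P2), because $U$ is a function of $X_t$. ∎

The next lemma converts information into discrete entropy. Its functional $\ell$ is familiar from Haussler and Opper (1997).

**Lemma 3.** *For a random vector $U$, put $\ell(x)=-\log\mathbf Ee^{-|x-U|^2}$, and suppose that $\alpha=\mathbf E\ell(U)<\infty$. There is a measurable map $q$ with countably many values such that $\operatorname{Ent}(q(U))\le51\alpha$ and $\mathbf E|U-q(U)|^2\le136\alpha$.*

*Proof.* If $\alpha=0$, then $U$ is constant. Assume $\alpha>0$.

Let $k\ge1$ be an integer. If $\ell(x)\le k$, then
$$\mathbf P(|U-x|\le\sqrt{k+1})\ge e^{-k}-e^{-k-1}\ge e^{-k}/2 .$$
Choose a maximal subset $T_k$ of $\{\ell\le k\}$ with mutual distances above $2\sqrt{k+1}$. The corresponding balls are disjoint, so $|T_k|\le2e^k$.

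To *round* a point $x$, put $k(x)=\lfloor\ell(x)\rfloor+1$ and map $x$ to a nearest point of $T_{k(x)}$. The squared error is at most $8k(x)$. Give the label $(k,y)$, where $y\in T_k$, the weight $e^{-3k}$. These weights sum to less than one. For any weights of total mass at most one, the entropy of a random label is at most the expected negative logarithm of its weight.

If $\alpha>1/16$, round every point. Then $\mathbf Ek(U)\le\alpha+1\le17\alpha$, and both bounds follow.

If $\alpha\le1/16$, choose $c$ with $\ell(c)\le\alpha$, and put $L=\frac12\log(1/\alpha)>1$. Round the points with $\ell(x)>L$, and map all others to $c$. The labels with $k>L$ have total weight at most $2\sum_{k>L}e^{-2k}\le3\alpha$, so $c$ can be given the weight $1-3\alpha$. Rounded points satisfy $k(x)\le2\ell(x)$. Hence
$$\operatorname{Ent}(q(U))\le-\log(1-3\alpha)+6\alpha\le10\alpha,$$
and the rounded points contribute at most $16\alpha$ to the mean square error.

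From $\mathbf E[1-e^{-|U-c|^2}]\le\alpha$ we get $\mathbf E\min(|U-c|^2,1)\le2\alpha$. The unrounded points with $|x-c|\le3$ therefore contribute at most $18\alpha$. An unrounded point with $|x-c|>3$ satisfies
$$4\alpha\le\sqrt\alpha\le e^{-\ell(x)}\le2\alpha+e^{-(|x-c|-1)^2}.$$
Thus $(|x-c|-1)^2\le\ell(x)+\log2$, which implies $|x-c|^2\le3\ell(x)$. These points contribute at most $3\alpha$. ∎

**Proof of (i).** Assume $R(\Theta)<\infty$. The chain rule and data processing give
$$D\le\operatorname{MI}(X+G;\Theta)+\operatorname{MI}(X+G;X-G\,|\,\Theta)\le\operatorname{MI}(X;\Theta)+\mathbf ED(\nu_\Theta).$$
By (2) and translation invariance, $D(\nu_\Theta)\le H(\nu_\Theta|\gamma_\Theta)$.

**Proof of (ii) and (iii).** Conditionally on $J$, let $(\tilde X,\tilde\beta)$ be an independent copy of $(X,\beta)$. Denote its drift process by $\tilde b$, and put $\tilde U=\tilde b_t$. Lemma 2 and data processing give
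$$\operatorname{MI}(X;\tilde X,\tilde\beta)\le5D,\qquad\operatorname{MI}(U;\tilde U)\le5D,\qquad\mathbf E|U-\tilde U|^2\le20D .\tag{8}$$

Build $b'$ from $X$ and a further bridge, independent of all these variables. Since $1/4\le t\le1/2$, formulas (6) and (7) imply
$$\|b'-b'_t\|^2\le3D,\qquad\|\tilde b_t-\tilde b_{1/2}\|^2=\tfrac12\int_t^{1/2}g\le4D .$$
Given $X$, the vectors $X_t$ and $X'_t$ are independent with law $\mathcal N(tX,t(1-t)\mathbf I_d)$. The Poincaré inequality, applied to each coordinate of $\nabla\log f_t$, gives
$$\|b'_t-U\|^2\le t(1-t)g(t)\le6D .$$
For a square integrable $\Theta$ built without the further bridge, Lemma 1 now gives
$$\sqrt{R(\Theta)}\le\sqrt{\operatorname{MI}(X;\Theta)}+(\sqrt3+\sqrt6)\sqrt D+\|U-\Theta\| .\tag{9}$$

For (iii), take $\Theta=\tilde b_{1/2}$, which has the law of $\theta^{\rm sm}$. By (8) and (9), $\operatorname{MI}(X;\Theta)\le5D$ and
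$$R(\Theta)\le(\sqrt5+\sqrt3+\sqrt6+\sqrt{10}+2)^2D\le135D .$$

For (ii), let $\kappa_x$ be the law of $\tilde U$ given $U=x$. Jensen's inequality gives
$$\ell(x)\le H(\kappa_x|\operatorname{law}(U))+\int|x-y|^2\kappa_x(dy).$$
Averaging and using (8) yields $\alpha\le25D$. Take $\Theta=q(U)$ from Lemma 3. Then $\operatorname{MI}(X;\Theta)\le\operatorname{Ent}(\Theta)\le1275D$ and $\|U-\Theta\|^2\le1700D$. By (9), $R(\Theta)\le6600D$, which proves (ii).

**Proof of (iv).** Put $b_1=\nabla\log\varphi(X)$. Differentiating $f_s$ under the expectation shows that $b_s=\mathbf E[b_1|X_s]$. Since $X_s$ is Markov and tends to $X$, the martingale converges to $b_1$ in $L^2$. By (5) and (7),
$$\delta=\|b-b_1\|^2=\frac12\int_0^1sg(s)\,ds\ge D .$$

Take $\Theta=\tilde b_1$. Because $\mathbf E[b_1|X_t,J]=U$, we have
$$\|b_1-\tilde b_1\|^2=\mathbf E|b_1-\mathbf E[b_1|J]|^2=\int_t^1g+\mathbf E|U-\mathbf E[U|J]|^2\le18\delta .$$
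Also $b'_1=b_1$. Lemma 1 and (8) give $R(\Theta)\le(\sqrt5+1+\sqrt{18})^2\delta\le56\delta$. ∎

## APPENDIX B: PROOF OF THEOREM 2

The truncation of likelihood ratios below follows the method of Chatterjee and Diaconis (2018).

**(i)** Take $\Theta$ from Theorem 1(iii) or (iv), and let $\mu$ be its law. Let $r(x,\theta)$ be the density of $(X,\Theta)$ with respect to $\nu\otimes\mu$, so that $\nu_\theta(x)=\nu(x)r(x,\theta)$. Put $\eta=\epsilon/20$ and $\Lambda=\exp\{(135\Delta+1)/\eta\}$, and define
$$\mathcal G=\{(x,\theta):\ r(x,\theta)\le\Lambda,\ \ \nu_\theta(x)\le\Lambda\gamma_\theta(x)\}.$$
For any two distributions, $\int\log^+(dP/dP')\,dP\le H(P|P')+1$. Markov's inequality therefore gives $\mathbf P((X,\Theta)\notin\mathcal G)\le2\eta$. Hence the conditional probability
$$p(x)=\int r(x,\theta)\mathbf 1_{\mathcal G}(x,\theta)\,\mu(d\theta)$$
is at least $1/2$ outside a set of $\nu$-measure at most $4\eta$.

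The pilot drifts are independent with law $\mu$. The average
$$T(x)=\frac1M\sum_jr(x,\theta^j)\mathbf 1_{\mathcal G}(x,\theta^j)$$
has mean $p(x)$ and variance at most $\Lambda/M$. Our assumption implies $M\ge16\Lambda/\eta$, so $\mathbf P(T(x)<1/4)\le\eta$ whenever $p(x)\ge1/2$. Moreover, $\hat Q(x)\ge\nu(x)T(x)/\Lambda$. The random set $A=\{\nu\le4\Lambda\hat Q\}$ thus satisfies $\mathbf E\nu(A^c)\le5\eta$.

Condition on $\hat Q$, and split the estimator according to $A$. The part on $A$ has variance at most $4\Lambda I_\varphi^2/N$. The part on $A^c$ has mean absolute error at most $2\nu(A^c)I_\varphi$. Since $N\ge16\Lambda/\epsilon^2$,
$$\mathbf E|\hat I/I_\varphi-1|\le\sqrt{4\Lambda/N}+10\eta\le\epsilon .$$

**(ii)** Write $Q=\sum_jw_j\gamma_{\theta_j}$ with distinct drifts. Given $X$, choose $\Theta=\theta_j$ with probability $w_j\gamma_{\theta_j}(X)/Q(X)$. The chain rule gives $H(\nu|Q)=H(\operatorname{law}(\Theta)|w)+R(\Theta)$. By Theorem 1(i),
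$$D\le\log M+H(\nu|Q)\le\log\{M(1+V(Q))\}.\tag{10}$$

**(iii)** Put $W=\hat I/I_\varphi$ and $A=\{\nu\le2NQ\}$. If $W\le2$, all samples lie in $A$. Since $\mathbf EW=1$,
$$\nu(A^c)\le\mathbf E[W\mathbf 1\{W>2\}]\le2\mathbf E(W-1)^+=\mathbf E|W-1|\le\epsilon .$$
Thus $\nu(\cdot|A)\le4NQ$. Apply the first inequality in (10) to $\nu(\cdot|A)$. ∎

## APPENDIX C: PROOFS FOR SECTION 4

**Proof of Proposition 1.** The first inequality is data processing. Projection onto $u$ cannot increase $H(\nu^{(1/2)}|\gamma)$. Hence (2) and the chain rule give
$$D(\nu)-D(\nu_u)\le H(\nu|\nu_u\otimes\gamma_{u^\perp})\le\log(1+V_u).$$
For the last assertion, apply (2) in dimension $k$. The density bound gives $h(X_u)\ge-k\log\lambda$. The maximum entropy property of the Gaussian gives $2h((X_u+G_u)/\sqrt2)\le k\log\{\pi e(1+\sigma^2)\}$. Finally, $\sqrt{\pi e/2}<3$. ∎

**Proof of Theorem 3.** Each $b_s$ is a conditional mean of $\nabla\log\varphi(X)$. Therefore $Z_s=b_s-b_{1/2}$ lies in the convex set $K_0=K-K$. From $X_s=sX+\beta_s$ and (P3),
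$$b_s=X+\frac{\beta_s}s-\frac{\mathbf E[\beta_s|X_s]}{s(1-s)} .$$
Put $\tau_s=\{s(1-s)\}^{-1/2}\ge2$. The term $X$ cancels in $Z_s$. Each of the four remaining terms is a centered Gaussian vector with covariance at most $\tau_s^2\mathbf I_d$, or a conditional expectation of one. The inequalities of Jensen and Hölder give
$$\mathbf Ee^{\langle y,Z_s\rangle}\le e^{8\tau_s^2|y|^2},\qquad y\in\mathbb R^d.\tag{11}$$

For $\rho>0$, let $P_\rho$ be a largest subset of $\{y\in K_0:|y|\le\rho\}$ with mutual distances above $\rho/2$. Put $m(\rho)=\log|P_\rho|$. If $|Z_s|\ge\rho$, then $\rho Z_s/|Z_s|$ lies within $\rho/2$ of $P_\rho$, so
$$|Z_s|\le2\max_{y\in P_\rho}\langle y/\rho,Z_s\rangle .$$
This case can occur only if $m(\rho)\ge\log2$. A union bound based on (11) therefore yields
$$\mathbf E|Z_s|^2\le\rho^2+C\tau_s^2m(\rho).$$

Fix $r>0$, and put $\rho_j=20^jr$ for $j\ge0$. The times $s$ with $400^j\le\tau_s<400^{j+1}$ have Lebesgue measure at most $4\cdot400^{-2j}$. Using $\rho_j$ for these times in (7), we obtain
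$$D\le Cr^2+C\sum_{j\ge0}m(\rho_j).$$

Only finitely many summands are nonzero. For large $j$, take $P_{\rho_j}=\{0\}$. The points $\sum_j2^{-j-1}y_j$ with $y_j\in P_{\rho_j}$ belong to $K_0$. If two choices differ for the last time at index $j$, their distance exceeds
$$r\Big(\frac{10^j}4-\sum_{i<j}10^i\Big)\ge\frac r4 .$$
Hence $\sum_jm(\rho_j)\le\log n(K_0,r/8)\le2\log n(K,r/16)$. Optimizing over $r$ proves the upper bound.

For the lower bound, assume $\Psi(K)>0$ and let $r^2=\Psi(K)/2$. Then $\log n(K,r)\ge r^2$, so $K$ contains $M=\lfloor e^{r^2/32}\rfloor$ points at mutual distances at least $r$. Let $\Theta$ be uniform on them, and put $X=\Theta+G'$. The logarithmic gradient of the corresponding payout lies in their convex hull.

Given $\Theta$, the vectors $Y_\pm=X\pm G$ are independent with law $\mathcal N(\Theta,2\mathbf I_d)$. Choosing the nearest point recovers $\Theta$ from either vector with error probability at most $Me^{-r^2/16}\le e^{-r^2/32}$. Fano's inequality gives $\operatorname{Ent}(\Theta|Y_\pm)\le\log2+1/e$. Thus
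$$D=\operatorname{MI}(Y_+;\Theta)-\operatorname{MI}(Y_+;\Theta|Y_-)\ge\log M-2(\log2+1/e)\ge\Psi(K)/64-3 .\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 4

We have $D=2\delta_{\rm S}$ by (2), and $D\le\delta$ by Theorem 1(iv). For $\delta_{\rm T}$, use the coupling $X=B_1+\bar b$ with $\bar b=\int_0^1b_s\,ds$, as in Lehec (2013) and Mikulincer (2021). By (5), (6) and (7),
$$\delta_{\rm T}\ge\|b\|^2-\|\bar b\|^2=\frac12\int_0^1\|b-b_t\|^2dt\ge\frac D2 .$$
Hence $D\le2\Delta$ in all three cases. Take $\Theta$ from Theorem 1(ii), and let $\mu$ be its law. Then (3) follows from (1).

By averaging, some atom $\theta$ of $\mu$ satisfies
$$-\log\mu(\{\theta\})+H(\nu_\theta|\gamma_\theta)\le\operatorname{Ent}(\Theta)+R(\Theta)\le C\Delta .$$
We have $\nu\ge\mu(\{\theta\})\nu_\theta$, and Jensen's inequality gives $\int\sqrt{\nu_\theta\gamma_\theta}\ge e^{-H(\nu_\theta|\gamma_\theta)/2}$. Together these prove (4). ∎
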